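\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calI}{{\cal I}}
\newcommand{\calK}{{\cal K}}
\newcommand{\calL}{{\cal L}}
\newcommand{\calN}{{\cal N}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rLZ}{\rho_{\mathrm{LZ}}}
\newcommand{\Cv}{C_{\mathrm{van}}}
\newcommand{\Ce}{C_{\mathrm{exp}}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}

\title{Feedback Capacity under Individual Noise of\\ Bounded Lempel--Ziv Complexity}
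\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite-alphabet channel $W(y|x,v)$ that acts symbol by symbol and has noiseless output feedback. Its noise is an unknown individual sequence, fixed independently of the message, whose Lempel--Ziv (LZ) complexity is at most $\rho>0$. We prove that the supremum of the rates at which the average error probability can be made exponentially small is
\[
C(\rho)=\sup_{\lambda\ge0}\,\min_{P_V}\,\max_{P_X}\,
\bigl\{I(X;Y)+\lambda[I(V;Y|X)-\rho]\bigr\},
\]
with $X$ and $V$ independent. Deterministic codes achieve this rate, and the converse allows shared randomness and arbitrary decoders. The same formula gives the ordinary, vanishing-error feedback capacity of the worst noise set of size $2^{n\rho+o(n)}$. For rational $W$, it also gives that of the set of sequences of Kolmogorov complexity at most $n\rho$. Under the LZ constraint, the vanishing-error capacity can exceed $C(\rho)$. We determine it by a multi-letter formula, show that it equals $C(\rho)$ if $I(V;Y|X=x)$ never depends on $x$, and attain it with a randomized rate-adaptive scheme that is not told $\rho$. An explicit family of deterministic channels shows that feedback can increase the capacity by an arbitrarily large factor, which answers a question of Merhav.
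\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background and Motivation}

In the individual-sequence approach to channel coding, the noise has no probability law, and its Lempel--Ziv complexity~\cite{ZL78} takes the place of entropy. The modulo-additive channel is well understood in this setting. With feedback, noise of complexity $\rho$ over an alphabet of size $\alpha$ permits the rate $\log\alpha-\rho$ \cite{LF1,MW}. Two properties make that channel special: the uniform input is optimal for every noise, and each input--output pair reveals the noise symbol.

Merhav~\cite{Merhav} recently formulated the problem for non-additive channels without feedback, with the noise ranging over a known set such as a ball of bounded LZ complexity. He left open whether feedback increases the capacity, and what the feedback capacity is.

In a general channel both special properties fail. The best input depends on the coming noise symbol, and compressible noise is partly predictable, so the encoder has a reason to learn the noise. What it learns depends on what it sends, and an informative input may carry little data. The noise, in turn, need only spend complexity on those of its features that the inputs expose. We determine the outcome of this trade-off for every finite symbol-wise channel.

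\subsection{Main Contributions}

Throughout, the alphabets are finite, the feedback is noiseless, $\rho>0$, and the error probability is averaged over the messages. The noise may depend on the design of the code, but not on the message or on the shared randomness.

\medskip\noindent
\textbf{1. A single-letter feedback capacity (Theorem~\ref{thm:main}).}
For $(X,V,Y)\sim P(x)Q(v)W(y|x,v)$, let
\begin{equation}
\label{eq:GC}
G(\lambda)\dfn\min_Q\max_P\,[I(X;Y)+\lambda I(V;Y|X)],
\qquad
C(\rho)\dfn\sup_{\lambda\ge0}\,[G(\lambda)-\lambda\rho].
\end{equation}
Against any noise set of size $2^{n\rho+o(n)}$, deterministic feedback codes achieve every rate below $C(\rho)$ with exponentially small error. Against the LZ ball of radius $\rho$, no higher rate admits exponentially small error, even with shared randomness. Against the worst set of that size, and against the Kolmogorov ball when $W$ is rational, no higher rate admits vanishing error. The multiplier $\lambda$ is the value, in data bits, of one bit learned about the noise; there are at most $n\rho$ such bits to learn.

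\medskip\noindent
\textbf{2. The LZ capacity under vanishing error (Theorems~\ref{thm:F}--\ref{thm:bounds}).}
If the error is only required to vanish, the feedback capacity of the LZ ball is a multi-letter quantity $F(\rho)\ge C(\rho)$. The same value is obtained for the block-average LZ ball of~\cite{Merhav} as its block length grows. A randomized rate-adaptive scheme attains $F$ without knowing the complexity of the noise. We also prove a single-letter upper bound on $F$, which equals $C$ whenever all inputs are equally informative about the noise. We do not have a single-letter formula for $F$ in general.

\medskip\noindent
\textbf{3. Two consequences (Section~\ref{sec:examples}).}
For the channel $y=\mathbf 1\{x=v\}$ with $\alpha\ge3$ symbols, both feedback capacities equal $(1-\rho/h)^+$, where $h$ is the binary entropy of $1/\alpha$. Without feedback the capacity is at most $h$, so the gain factor is unbounded as $\alpha$ grows. For another deterministic channel, $F(\rho)>C(\rho)$. Its reliability function therefore vanishes on an interval of rates below capacity.

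\subsection{Related Work}

\emph{(i) Individual noise sequences.}
For modulo-additive channels with feedback, Shayevitz and Feder~\cite{SF} attained $\log\alpha$ minus the empirical noise entropy. Lomnitz and Feder~\cite{LF1} replaced that entropy by compressibility, and Misra and Weissman~\cite{MW} proved optimality among finite-state feedback schemes. For general channels, Eswaran \emph{et al.}~\cite{ESSG} attained the mutual information of the time-averaged channel under a fixed input law. Lomnitz and Feder attained the capacity of that channel~\cite{LFavc}, and then the best rate of a repeated block code that does not use feedback~\cite{LF2}. These results do not identify the feedback capacity of a general channel under a complexity constraint. Our Section~\ref{sec:lz} borrows from them the use of super-symbols and of rateless transmission. Houri, Merhav and Sabag~\cite{HMS} recently found the feedback capacity for real additive individual noise of bounded power.

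\medskip\noindent
\emph{(ii) The framework of~\cite{Merhav}.}
That paper has no feedback. Its converse concerns symbol errors of deterministic codes with block finite-state decoders. Its direct part uses randomized codes, invertible channels and permutation-closed noise sets, which excludes the classical LZ ball. We keep its noise model, but we measure message errors and place no restriction on the decoder. Our channel acts symbol by symbol and need not be invertible or deterministic.

\medskip\noindent
\emph{(iii) Compound and arbitrarily varying channels.}
The two ends of the curve $C(\rho)$ are classical. They are the feedback capacity of the compound channel~\cite{Wolfowitz} and the random-code capacity of the arbitrarily varying channel (AVC)~\cite{BBT}; see Remark~\ref{rem:ends}. In particular, some feedback gain at very small $\rho$ is to be expected from the compound case. Langberg~\cite{Langberg} treated oblivious additive noise without feedback. We remove shared randomness by Ahlswede's elimination technique~\cite{Ahlswede}, with the key obtained through the feedback link as in~\cite{AC}.

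\medskip\noindent
\emph{(iv) Games and online learning.}
Charging an opponent for the entropy it spends goes back to repeated games with bounded entropy~\cite{NO,GV}, where actions are observed perfectly. Trading reward against information gain underlies~\cite{RVR,LS1}, and Lemma~\ref{lem:step} is a coding version of the minimax step in exploration by optimization~\cite{LS2,FRSS}. Our converse combines soft covering~\cite{HV,Cuff} with approachability~\cite{Blackwell}, in the form of a virtual queue~\cite{Neely}. Its main step turns an adversary that reacts to the inputs into a fixed noise sequence whose complexity is the information that those inputs extract.

\subsection{Paper Organization}

Section~\ref{sec:model} gives the model and the LZ background. Section~\ref{sec:tools} proves the covering and coding lemmas. Section~\ref{sec:single} establishes the single-letter formula. Section~\ref{sec:lz} treats vanishing error and evaluates examples, and Section~\ref{sec:discussion} discusses what remains open.

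\section{Model, Notation, and Background}
\label{sec:model}

\subsection{Channel Model and Problem Formulation}

\textbf{Notation.}
The input, output and noise alphabets $\calX,\calY,\calV$ have finite sizes $\alpha,\beta,\nu\ge2$. Logarithms are binary, $h_2$ is the binary entropy function, and $u^+=\max\{u,0\}$. Boldface letters denote segments of sequences.

\medskip\noindent
\textbf{Channel.}
Given the past and the input $x_t$, the output $Y_t$ has law $W(\cdot|x_t,v_t)$, where $v^n$ is an individual sequence. Deterministic channels $y_t=f(x_t,v_t)$ are included. For a distribution $Q$ on $\calV$, put $W_Q(y|x)\dfn\sum_vQ(v)W(y|x,v)$. The $m$-fold products are written $W^m$ and $W_Q^m$.

\medskip\noindent
\textbf{Codes.}
A deterministic feedback code has messages $w\in\{1,\ldots,M\}$, encoding maps $x_t=x_t(w,y^{t-1})$, and an arbitrary decoder $y^n\mapsto\hat w$. A randomized code is a random deterministic code, drawn independently of the message and known to both terminals.

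\medskip\noindent
\textbf{Error measure.}
Let $P_e(v^n)\dfn\Pr\{\hat w\ne w\}$ for a uniform message, the probability including any shared randomness. If both the code and the channel are deterministic, this is the fraction of the messages that are decoded incorrectly.

\begin{definition}[Feedback capacities]
Let $\calN=\{\calN_n\}$, $\calN_n\subseteq\calV^n$, be known to both terminals. The capacity $\Cv(\calN)$ is the supremum of the rates $R$ for which there are randomized feedback codes with $M\ge2^{nR}$ and $\max_{v^n\in\calN_n}P_e(v^n)\to0$. The capacity $\Ce(\calN)$ is defined in the same way, except that this maximum must be at most $2^{-nE}$ for some $E>0$ and all large $n$.
\end{definition}

\subsection{LZ Complexity Background}

Let $c(v^n)$ be the number of phrases in the LZ78 parsing of $v^n$, and let $\rLZ(v^n)\dfn c(v^n)\log c(v^n)/n$. Let $\bar\rho_k(v^n)$ be the average of $\rLZ$ over the complete consecutive $k$-blocks of $v^n$, so that $\bar\rho_n(v^n)=\rLZ(v^n)$. Let $\mathsf K$ denote Kolmogorov complexity in bits. Suppressing $n$, we define the LZ ball, the block-average LZ ball and the Kolmogorov ball by
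\[
\calL(\rho)\dfn\{\rLZ(v^n)\le\rho\},\quad
\calL_k(\rho)\dfn\{\bar\rho_k(v^n)\le\rho\},\quad
\calK(\rho)\dfn\{\mathsf K(v^n)\le n\rho\}.
\]

We use two standard facts~\cite{LZ76,ZL78}. First, $c(v^n)=O(n/\log n)$ uniformly in $v^n$. Second, for each $m$ there is a sequence $\eps_m(k)$, tending to $0$ as $k\to\infty$, with the following property. If $m$ and $k$ divide $n$, and $\bv_1,\ldots,\bv_{n/m}$ are the $m$-blocks of $v^n$, then every distribution $\mu$ on $\calV^m$ satisfies
\begin{equation}
\label{eq:ziv}
\bar\rho_k(v^n)\le\frac1n\sum_{b}\log\frac1{\mu(\bv_b)}+\frac1m+\eps_m(k).
\end{equation}
This is the converse theorem of~\cite{ZL78}, applied in each $k$-block to the finite-state encoder that uses a Shannon code for $\mu$.

We also need to know that separate pieces of a sequence can be described separately at little extra cost.

\begin{lemma}[Splitting]
\label{lem:split}
There is a constant $c_1=c_1(\nu)$ such that, for all $2\le k\le n$, some prefix code on $\calV^k$ has lengths $\ell(\cdot)$ with the following property. For every $v^n$ and any $B$ disjoint length-$k$ segments $\bv_1,\ldots,\bv_B$ of $v^n$,
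\[
\sum_{b=1}^B\ell(\bv_b)\le n\rLZ(v^n)+\frac{c_1Bn}{\log n}.
\]
In particular, taking $k=n$, we have $|\calL(\rho)|\le2^{n\rho+o(n)}$.
\end{lemma}

\begin{proof}
Write $c=c(v^n)$. The phrases of $v^n$ and the empty word form a $\nu$-ary tree with at most $c+1$ nodes. Listing the children present at each node describes this tree in at most $\nu(c+1)$ bits. The segment $\bv_b$ consists of $c_b$ whole phrases and at most two fragments of phrases, and $\sum_bc_b\le c$.

Describe $\bv_b$ by the tree, then by $c_b$ and the fragments ($O(\log n)$ bits), and then by the indices of its whole phrases (at most $\lceil\log c\rceil$ bits each). Such descriptions are self-delimiting, and every word of $\calV^k$ has one. Let $\ell$ be the length of the shortest. The sum of the lengths is at most $c\log c+c+B[\nu(c+1)+O(\log n)]$.
\end{proof}

\section{Covering and Coding Lemmas}
\label{sec:tools}

\subsection{Imitating Memoryless Noise}

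When $W_Q(y|x)>0$, let $Q_{xy}(v)\dfn Q(v)W(y|x,v)/W_Q(y|x)$ and $d_Q(x,y)\dfn D(Q_{xy}\|Q)$. Otherwise let $d_Q(x,y)\dfn0$. Then
\[
i_Q(x)\dfn\sum_yW_Q(y|x)\,d_Q(x,y)=I(V;Y|X=x).
\]
The next bound holds for each input--output pair separately, so it remains usable under feedback.

\begin{lemma}[Pointwise covering]
\label{lem:cover}
Fix $Q$, $\tau\ge0$ and $\eps\in(0,1)$. For all large $m$, there is a list $\calB$ of $\lceil2^{m(\tau+2\eps)}\rceil$ words of $\calV^m$, with repetitions allowed, such that
\begin{equation}
\label{eq:cover}
\frac1{|\calB|}\sum_{\bv\in\calB}W^m(\by|\bx,\bv)\ge(1-\eps)W_Q^m(\by|\bx)
\quad\text{whenever}\quad\sum_{t=1}^md_Q(x_t,y_t)\le m\tau.
\end{equation}
\end{lemma}

\begin{proof}
Draw the words independently from $Q^m$. Fix a pair $(\bx,\by)$ that satisfies the condition and has $W^m_Q(\by|\bx)>0$. Put
\[
L(\bv)=\frac{W^m(\by|\bx,\bv)}{W_Q^m(\by|\bx)},\qquad
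Z=L\cdot\mathbf 1\{L\le2^{m(\tau+\eps)}\}.
\]
We have $Q^m(\bv)L(\bv)=\prod_tQ_{x_ty_t}(v_t)$. Under this product law, $\log L$ is a sum of independent bounded terms with total mean at most $m\tau$. Chebyshev's inequality gives $\E Z\ge1-\eps/2$ for large $m$, uniformly in the pair. Also $\E Z^2\le2^{m(\tau+\eps)}$.

The average of $N$ independent copies of a nonnegative variable $Z$ falls below $\E Z-u$ with probability at most $\exp\{-Nu^2/(2\E Z^2)\}$. This is the Chernoff bound with $e^{-z}\le1-z+z^2/2$. Hence \eqref{eq:cover} fails for the given pair with probability at most $\exp\{-\eps^22^{m\eps}/8\}$. A union bound over the $(\alpha\beta)^m$ pairs completes the proof.
\end{proof}

\subsection{Codes from Scores}

\begin{definition}[Scoring pairs and strategies]
A \emph{scoring pair} consists of a distribution $P$ on $\calX$ and a function $s:\calX\times\calY\to\mathbb R$ such that $\sum_xP(x)2^{s(x,y)}\le1$ for every $y$. A \emph{strategy} assigns a scoring pair $(P_t,s_t)$ to each history $(x^{t-1},y^{t-1})$. Its \emph{total score} is $S=\sum_ts_t(X_t,Y_t)$, where $X_t\sim P_t$ and $Y_t\sim W(\cdot|X_t,v_t)$.
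\end{definition}

\begin{lemma}[Coding]
\label{lem:code}
For every strategy and every $M$, there is a randomized feedback code with $M$ messages such that, for every message, every $v^n$ and every $\tau$, the error probability is at most $\Pr\{S<\tau\}+M2^{-\tau}$.
\end{lemma}

\begin{proof}
The terminals share independent uniform variables $\xi_{w,t}\in[0,1]$. For each $w$ and $y^n$, generate $x_t(w,y^{t-1})$ recursively: use $\xi_{w,t}$ to sample from the law $P_t$ assigned to the history made of the earlier inputs of message $w$ and $y^{t-1}$. The decoder computes the total score $S(w)$ along the history of each message, and selects a maximizer.

The score of the true message has the law of $S$. For a wrong message $w'$, the variables $\xi_{w',t}$ are independent of $Y^n$. Averaging over them in the order $t=n,\ldots,1$ gives $\E[2^{S(w')}|Y^n]\le1$. Markov's inequality and the union bound finish the proof.
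\end{proof}

Thus the decoder does not need to know what the encoder has learned. It repeats the learning under each hypothesis about the message.

\begin{lemma}[One-step minimax]
\label{lem:step}
Let $\kappa:\calX\times\calV\to\mathbb R$ and $0<\delta\le1/2$. There is a scoring pair with $\log\delta\le s\le\log(\beta/\delta)$ such that, for every $v$,
\[
\sum_{x,y}P(x)W(y|x,v)[s(x,y)+\kappa(x,v)]
\ge\min_Q\max_{P'}\,[I(X;Y)+\E\kappa(X,V)]-4\delta,
\]
where $(X,V)\sim P'\times Q$ on the right-hand side.
\end{lemma}

\begin{proof}
Consider the compact convex set of pairs $(P,\phi)$, where $\phi(x|y)$ is a conditional distribution with $\phi(x|y)\ge\delta P(x)$. On this set, the function
\[
\Phi(P,\phi;Q)=\sum_{v,x,y}Q(v)P(x)W(y|x,v)\Bigl[\log\frac{\phi(x|y)}{P(x)}+\kappa(x,v)\Bigr]
\]
is continuous and jointly concave in $(P,\phi)$, and it is linear in $Q$. Given $P$ and $Q$, the choice $\phi=(1-\delta)P_{X|Y}+\delta P$ yields $\Phi\ge I(X;Y)+\E\kappa-2\delta$, because $\log(1-\delta)\ge-2\delta$. By the minimax theorem, a single pair $(P,\phi)$ satisfies the claimed inequality for all $v$, with $2\delta$ in place of $4\delta$ and with the score $s_0=\log(\phi/P)$. We set $s_0=0$ where $P(x)=0$.

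Now let $s=\min\{s_0,\log(\beta/\delta)\}$. Then $s_0-s\le(\delta/\beta)2^{s_0}\log e$. For each $v$, we have $\E2^{s_0}\le\sum_{x,y}\phi(x|y)=\beta$. The truncation therefore costs at most $\delta\log e<2\delta$.
\end{proof}

\subsection{Removing Shared Randomness}

Let $\gamma\dfn\max_{v,y}\frac1\alpha\sum_xW(y|x,v)$. If $\gamma=1$, some noise symbol forces a constant output, and the rates claimed in our direct theorems are zero. In their proofs we may therefore assume that $\gamma<1$.

\begin{lemma}[Elimination]
\label{lem:elim}
Suppose that $\gamma<1$, that $n$ is large, that $\sqrt n\le l<n$, and that $\alpha^l$ divides $M$. Suppose that a randomized code of length $n-l$ with $M$ messages has error at most $p$ for every message and every suffix $v_{l+1}^n$ of a member of $\calN_n$. Then some deterministic code of length $n$ with $M$ messages has $P_e(v^n)\le p+\gamma^{l/4}$ on $\calN_n$.
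\end{lemma}

\begin{proof}
Assign to each message a prefix in $\calX^l$, using all prefixes equally often. For each $u\in\calY^l$, draw an independent copy of the randomized code. The encoder sends the prefix, observes $y^l=u$, and then sends the whole message with copy $u$.

Fix $v^n\in\calN_n$. The probability $\pi(u)$ of observing $u$ is at most $\gamma^l$. As a function of the drawn copies, $P_e(v^n)$ is a sum over $u$ of independent terms with values in $[0,\pi(u)]$, and its mean is at most $p$. Since $\sum_u\pi(u)^2\le\gamma^l$, Hoeffding's inequality shows that it exceeds $p+\gamma^{l/4}$ with probability at most $\exp\{-2\gamma^{-l/2}\}$. This is less than $\nu^{-n}$ for large $n$, so one choice of the copies serves all of $\calN_n$.
\end{proof}

\section{Single-Letter Feedback Capacity}
\label{sec:single}

\subsection{Capacity Definition and Converse}

Let $G$ and $C$ be as in \eqref{eq:GC}. Taking $Q$ to be a point mass shows that $0\le G\le\log\alpha$. Hence $C$ is finite, nonnegative and convex, and it is continuous on $(0,\infty)$.

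\begin{theorem}[Converse]
\label{thm:converse}
Let $\rho>0$ and $R>C(\rho)$. There are constants $\rho_1<\rho$, $K$, $m_0$, $B_0$, and distributions $\mu_m$ on $\calV^m$ for $m\ge m_0$, with the following property. If $m\ge m_0$, $B\ge B_0$ and $n=mB$, then for every randomized feedback code with $M\ge2^{nR}$ there is a sequence $v^n=(\bv_1,\ldots,\bv_B)$ such that
\begin{equation}
\label{eq:simple}
\sum_{b=1}^B\log\frac1{\mu_m(\bv_b)}\le n\rho_1
\end{equation}
and $P_e(v^n)\ge\frac12(2K)^{-B}$. If $W$ is rational, then $\mu_m$ can be taken rational and computable from $m$.
\end{theorem}

\begin{proof}
Choose $\rho'\in(0,\rho)$ and a rational $\eps\in(0,1/2)$ such that, with $C'=C(\rho')$,
\[
\rho_1\dfn\rho'+8\eps<\rho,\qquad C'+5\eps\le R.
\]
We first defeat the code by an adversary that sees the past inputs. We then replace this adversary by a fixed sequence.

\medskip\noindent
\textbf{Step 1: A noise law for each $\lambda$.}
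We have $I(X;Y)=\inf_r\sum_xP(x)D(W_Q(\cdot|x)\|r)$, where $r$ ranges over the strictly positive distributions on $\calY$. The minimax theorem gives
\[
\max_P\,[I(X;Y)+\lambda I(V;Y|X)]=\inf_r\max_x\,[D(W_Q(\cdot|x)\|r)+\lambda i_Q(x)].
\]
The left side is continuous in $Q$, and $G(\lambda)\le C'+\lambda\rho'$. For each $\lambda\ge0$ we can therefore choose a rational $Q_\lambda$ and a positive $r_\lambda$ such that
\begin{equation}
\label{eq:dual}
a_\lambda(x)+\lambda i_\lambda(x)\le C'+\lambda\rho'+\eps\qquad\text{for all }x.
\end{equation}
Here $a_\lambda(x)=D(W_\lambda(\cdot|x)\|r_\lambda)$, and $W_\lambda,i_\lambda,d_\lambda$ stand for $W_{Q_\lambda},i_{Q_\lambda},d_{Q_\lambda}$.

\medskip\noindent
\textbf{Step 2: Steering $\lambda$.}
Put $A=\log\nu+\rho$ and $\eta=\eps/(A+A^2/2)$. Given any $x^n$, divided into $B$ segments of length $m$, define $q_1=0$ and
\[
\lambda_b=\eta\lfloor q_b\rfloor,\qquad
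\Delta_b=\bar\imath_b-\rho'-\eps,\qquad
q_{b+1}=(q_b+\Delta_b)^+.
\]
Here $\bar\imath_b$ is the average of $i_{\lambda_b}(x_t)$ over segment $b$. Let $\bar a_b$ be the corresponding average of $a_{\lambda_b}(x_t)$. Note that $\lambda_b$ depends only on the earlier segments, and that $|\Delta_b|\le A$. By \eqref{eq:dual},
\begin{equation}
\label{eq:drift}
\bar a_b+\lambda_b\Delta_b\le C'+\eps-\lambda_b\eps.
\end{equation}
Since $\bar a_b\ge0$, we can have $\Delta_b>0$ only if $\lambda_b\le(C'+\eps)/\eps$. By induction,
\[
q_b\le q^*\dfn\frac{C'+\eps}{\eps\eta}+1+A\qquad\text{for all }b.
\]
Thus every $\lambda_b$ lies in a finite set $\Lambda$ that does not depend on $m$, $B$ or $x^n$. Moreover, $\sum_b\Delta_b\le q_{B+1}\le q^*$.

Summing the inequalities $q_{b+1}^2\le q_b^2+2q_b\Delta_b+A^2$ gives $\sum_bq_b\Delta_b\ge-BA^2/2$. Hence $\sum_b\lambda_b\Delta_b\ge-\eta B(A^2/2+A)=-B\eps$. Take $B_0=\lceil q^*/\eps\rceil$. Using \eqref{eq:drift}, we conclude that every $x^n$ satisfies
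\begin{equation}
\label{eq:averages}
\frac1B\sum_b\bar a_b\le C'+2\eps,\qquad
\frac1B\sum_b\bar\imath_b\le\rho'+2\eps.
\end{equation}

\medskip\noindent
\textbf{Step 3: Every code fails on an auxiliary channel.}
Write $\lambda(t)=\lambda_b$ for $t$ in segment $b$. Consider the causal channel
\[
\widetilde W(y^n\|x^n)=\prod_{t=1}^nW_{\lambda(t)}(y_t|x_t),
\]
and run on it any deterministic feedback code with $M\ge2^{nR}$. Given the message and $Y^{t-1}$, the $t$-th terms of the two sums below have means $a_{\lambda(t)}(X_t)$ and $i_{\lambda(t)}(X_t)$. They are bounded, because $\Lambda$ is finite. By \eqref{eq:averages} and Azuma's inequality, the bounds
\begin{align}
\sum_t\log\frac{W_{\lambda(t)}(Y_t|X_t)}{r_{\lambda(t)}(Y_t)}&\le n(C'+3\eps),\label{eq:dens}\\
\sum_td_{\lambda(t)}(X_t,Y_t)&\le n(\rho'+3\eps)\label{eq:info}
\end{align}
hold with probability tending to one as $n\to\infty$, uniformly over codes.

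Each $y^n$ is decoded to just one message. The probability that decoding is correct and \eqref{eq:dens} holds is therefore at most
\[
\frac{2^{n(C'+3\eps)}}{M}\sum_{(\lambda_1,\ldots,\lambda_B)\in\Lambda^B}\ \sum_{y^n}\prod_tr_{\lambda(t)}(y_t)
\le|\Lambda|^B2^{-2n\eps}\le2^{-n\eps},
\]
provided that $m\eps\ge\log|\Lambda|$. If $m_0$ is large enough, then with probability at least $1/2$ the decoder errs and \eqref{eq:info} holds.

\medskip\noindent
\textbf{Step 4: Noise of low complexity.}
For $\lambda\in\Lambda$ and each integer $j$ with $0\le j\le\lceil\eps^{-1}\max_{x,y}d_\lambda(x,y)\rceil$, let $\calB(\lambda,j)$ be the list of Lemma~\ref{lem:cover} for $Q=Q_\lambda$ and $\tau=j\eps$. Let $K$ be the number of pairs $(\lambda,j)$. Enlarge $m_0$ so that all the lists exist, $|\calB(\lambda,j)|\le2^{m(j+3)\eps}$, and $m\eps\ge\log K$. Let $\mu_m$ be the law of a uniform entry of a uniformly chosen list.

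Call a sequence of labels $\sigma=((\lambda_b,j_b))_{b=1}^B$ \emph{admissible} if $\sum_bj_b\eps\le B(\rho'+4\eps)$. Let $\pi_\sigma$ be the law of a noise sequence whose segments are independent uniform entries of the lists $\calB(\lambda_b,j_b)$. For admissible $\sigma$, every sequence in the support of $\pi_\sigma$ satisfies
\[
\sum_b\log\frac1{\mu_m(\bv_b)}\le B\log K+m\eps\sum_b(j_b+3)\le n(\rho'+8\eps),
\]
which is \eqref{eq:simple}. None of these objects depends on the code.

\medskip\noindent
\textbf{Step 5: Change of measure.}
Let $(x^n,y^n)$ satisfy \eqref{eq:info}. Take $\lambda_b$ from Step~2, and let $j_b$ be the least integer such that the sum of $d_{\lambda_b}(x_t,y_t)$ over segment $b$ is at most $mj_b\eps$. These labels are admissible. Apply \eqref{eq:cover} in each segment, and then add the terms of the other admissible sequences. This gives
\[
\widetilde W(y^n\|x^n)\le2^B\sum_{\sigma\ \mathrm{admissible}}\ \sum_{v^n}\pi_\sigma(v^n)W^n(y^n|x^n,v^n).
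\]
Sum this inequality, with weight $1/M$, over the pairs $(w,y^n)$ for which the decoder errs and \eqref{eq:info} holds. By Step~3,
\[
\frac12\le2^B\sum_{\sigma\ \mathrm{admissible}}\ \sum_{v^n}\pi_\sigma(v^n)P_e(v^n).
\]
This holds for every deterministic code, and hence, by averaging, for every randomized code. There are at most $K^B$ sequences $\sigma$, and the claimed bound follows.

Finally, let $W$ be rational. Each $d_\lambda(x,y)$ is then a rational combination of logarithms of rationals, so \eqref{eq:cover} can be checked by integer arithmetic. Given $m$, the $K$ lists can be found by exhaustive search.
\end{proof}

\subsection{Achievability}

\begin{theorem}[Achievability]
\label{thm:direct}
Let $\rho>0$ and $|\calN_n|\le2^{n\rho+o(n)}$. For every $R<C(\rho)$, there are deterministic feedback codes with $M\ge2^{nR}$ whose error probability is exponentially small, uniformly on $\calN_n$.
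\end{theorem}

\begin{proof}
Assume $R>0$, and choose $\lambda$ with $R<G(\lambda)-\lambda\rho$. Let $\theta,\delta>0$ be small, and put $l=\lceil\theta n\rceil$ and $n'=n-l$. We build a randomized code for the last $n'$ positions, which we renumber $1,\ldots,n'$. Let $\calN'$ be the set of length-$n'$ suffixes of the members of $\calN_n$.

\medskip\noindent
\textbf{Step 1: A predictor.}
Define
\[
Z_t=\frac1{|\calN'|}\sum_{u\in\calN'}\prod_{i=1}^tW(y_i|x_i,u_i),
\qquad
p_t(y_t|x_t)=(1-\delta)\frac{Z_t}{Z_{t-1}}+\frac\delta\beta,
\]
with $p_t$ uniform if $Z_{t-1}=0$. For each history $(x^{t-1},y^{t-1})$, $p_t$ is a channel from $\calX$ to $\calY$. If the true noise belongs to $\calN'$, it contributes one of the terms of $Z_{n'}$. Telescoping gives, with probability one,
\begin{equation}
\label{eq:regret}
\sum_{t=1}^{n'}\log\frac{W(Y_t|X_t,v_t)}{p_t(Y_t|X_t)}\le\log|\calN'|+2\delta n'.
\end{equation}

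\medskip\noindent
\textbf{Step 2: The strategy.}
At each history, take the scoring pair of Lemma~\ref{lem:step} for
\[
\kappa(x,v)=\lambda D\bigl(W(\cdot|x,v)\,\|\,p_t(\cdot|x)\bigr).
\]
For all $P$ and $Q$,
\[
\E\kappa(X,V)=\lambda I(V;Y|X)+\lambda\sum_xP(x)D\bigl(W_Q(\cdot|x)\|p_t(\cdot|x)\bigr)\ge\lambda I(V;Y|X).
\]
Hence, whatever the value of $v_t$, the variable
\[
s_t(X_t,Y_t)+\lambda\log\frac{W(Y_t|X_t,v_t)}{p_t(Y_t|X_t)}
\]
has conditional mean at least $G(\lambda)-4\delta$ given the history. It is almost surely bounded by a constant that depends only on $W$, $\lambda$ and $\delta$. By Azuma's inequality, these variables sum to at least $n'[G(\lambda)-5\delta]$, except with exponentially small probability.

\medskip\noindent
\textbf{Step 3: The code.}
Subtract $\lambda$ times \eqref{eq:regret}. Outside the same exceptional event,
\[
S\ge n\bigl[(1-\theta)G(\lambda)-\lambda\rho-(5+2\lambda)\delta-o(1)\bigr]\ge n(R+\delta),
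\]
if $\theta$ and $\delta$ are small enough. We also require $\theta\log\alpha<R$. Then, for large $n$, some multiple $M$ of $\alpha^l$ lies in $[2^{nR},2^{nR+1}]$. Apply Lemma~\ref{lem:code} with $\tau=n(R+\delta)$, and then Lemma~\ref{lem:elim}.
\end{proof}

\subsection{The Coding Theorem}

\begin{theorem}[Single-letter feedback capacity]
\label{thm:main}
Let $W$ be any finite channel and let $\rho>0$.
\begin{enumerate}[(a)]
\item $\Ce(\calL(\rho))=C(\rho)$.
\item The minimum of $\Cv(\calN)$ over all $\calN$ with $1\le|\calN_n|\le2^{n\rho+o(n)}$ is $C(\rho)$.
\item If $W$ is rational, in particular if it is deterministic, then $\Cv(\calK(\rho))=C(\rho)$.
\end{enumerate}
In each case, deterministic codes achieve all rates below $C(\rho)$.
\end{theorem}

\begin{proof}
All the sets in question have size at most $2^{n\rho+o(n)}$, so Theorem~\ref{thm:direct} gives the lower bounds. For the upper bounds, let $R>C(\rho)$ and apply Theorem~\ref{thm:converse}.

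(a) Fix $m\ge m_0$ with $\rho_1+1/m<\rho$, and let $B\to\infty$. By \eqref{eq:ziv} with $k=n$, all the sequences satisfying \eqref{eq:simple} eventually lie in $\calL(\rho)$. Any achievable exponent is therefore at most $\log(2K)/m$. Since $m$ is arbitrarily large, no positive exponent is achievable.

(b) Fix $B=B_0$ and let $m\to\infty$. At most $2^{n\rho}$ sequences satisfy \eqref{eq:simple}, and the worst error on them is at least the constant $\frac12(2K)^{-B_0}$. To exclude all rates at once, use $R_i=C(\rho)+1/i$. Let $\calN_n$ consist of one constant sequence and of those sets for $R_1,\ldots,R_n$ that are defined at length $n$. Then $|\calN_n|\le n2^{n\rho}+1$, and no $R_i$ is achievable.

(c) Again fix $B=B_0$. Given $m$, one can list $\calV^n$ in order of decreasing probability under $\mu_m^B$. A sequence satisfying \eqref{eq:simple} has index at most $2^{n\rho_1}$ in this list. Thus $\mathsf K(v^n)\le n\rho_1+O(\log n)\le n\rho$ for large $m$, and the error on $\calK(\rho)$ does not vanish.
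\end{proof}

\begin{remark}[The two ends of the curve]
\label{rem:ends}
For $\rho\ge\log\nu$, we have $C(\rho)=G(0)$, the random-code AVC capacity. As $\rho\downarrow0$, $C(\rho)$ tends to $\lim_{\lambda\to\infty}G(\lambda)$. The minimizers $Q$ satisfy $\max_xi_Q(x)\le(\log\alpha)/\lambda$, so every limit point has $W_Q=W(\cdot|\cdot,v)$ for some $v$. The limit is therefore $\min_v\max_PI(X;Y|V=v)$, the compound feedback capacity.
\end{remark}

\section{LZ Feedback Capacity under Vanishing Error}
\label{sec:lz}

\subsection{Definition and Converse}

A \emph{code tree} of depth $k$ is a sequence of maps $x_t=x_t(y^{t-1})$, $t\le k$. We regard $k$ uses of $W$ as one use of a finite \emph{super-channel}, whose input is a code tree $T$, whose noise is in $\calV^k$, and whose output is in $\calY^k$.

\begin{definition}
For a random noise block $V^k$, let $J(V^k)$ be the maximum of $I(T;Y^k)$ over random code trees independent of $V^k$. With infima over all $k$ and all laws of $V^k$, define
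\[
F(\rho)\dfn\inf_{H(V^k)\le k\rho}\frac{J(V^k)}k,
\qquad
\Gamma(\lambda)\dfn\inf\frac{J(V^k)+\lambda H(V^k)}k.
\]
\end{definition}

On $[0,\infty)$, the function $\Gamma$ is concave, nondecreasing and $(\log\nu)$-Lipschitz, with values in $[0,\log\beta]$.

\begin{lemma}[Duality]
\label{lem:dual}
$J$ is subadditive under concatenation of independent blocks. On $(0,\infty)$, the function $F$ is convex and continuous, and $F(\rho)=\max_{\lambda\ge0}[\Gamma(\lambda)-\lambda\rho]$. Every maximizer is at most $(\log\beta)/\rho$.
\end{lemma}

\begin{proof}
Given the outputs of the first block, the remaining subtree is a code tree independent of the second noise block. The chain rule then gives subadditivity. Concatenating independent copies of two blocks, in equal total lengths, shows that $F$ is midpoint convex. Being bounded and nonincreasing, it is convex and continuous on $(0,\infty)$.

The inequality $\Gamma(\lambda)\le F(\rho)+\lambda\rho$ is immediate. If $-\lambda$ is the slope of a supporting line of $F$ at $\rho$, then every $V^k$ satisfies $J(V^k)/k\ge F(\rho)-\lambda[H(V^k)/k-\rho]$, and equality follows. Finally, a maximizer satisfies $\lambda\rho\le\Gamma(\lambda)\le\log\beta$.
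\end{proof}

\begin{theorem}[LZ feedback capacity]
\label{thm:F}
For every finite channel and every $\rho>0$,
\[
\Cv(\calL(\rho))=\lim_{k\to\infty}\Cv(\calL_k(\rho))=F(\rho).
\]
The same holds if only deterministic codes are allowed.
\end{theorem}

\begin{proof}[Proof of the converse]
Let $R>F(\rho)$. By continuity, some block $V^m$, with law $\mu$, satisfies $H(V^m)<m\rho$ and $J(V^m)<mR$. By concatenating independent copies, we may assume that $H(V^m)+1<m\rho$.

Let $V^n$ consist of independent copies of $V^m$. By \eqref{eq:ziv} and the law of large numbers, $V^n\in\calL(\rho)$ with probability tending to one. The same is true of $\calL_k(\rho)$ for every large fixed $k$, along multiples of $mk$. A code that is reliable on either ball thus has vanishing error under the noise $V^n$. Given the shared randomness, each message determines a code tree, so Fano's inequality yields $nR(1-o(1))\le J(V^n)\le(n/m)J(V^m)$. This is a contradiction.
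\end{proof}

\subsection{Achievability}

Let $\ell$ be the length function of a prefix code on $\calV^k$, so that $\E\ell(V^k)\ge H(V^k)$ for every law. Apply Lemma~\ref{lem:step} to the super-channel, with $\kappa=\lambda\ell(\bv)$ and $\delta=1/2$. For each $\lambda\ge0$, we obtain a scoring pair $(P_\lambda,s_\lambda)$ such that, for every noise block $\bv$,
\begin{equation}
\label{eq:super}
-1\le s_\lambda\le k\log\beta+1,\qquad
\E[s_\lambda\mid\bv]\ge k\Gamma(\lambda)-\lambda\ell(\bv)-2.
\end{equation}

\begin{proof}[Proof of the direct part of Theorem~\ref{thm:F}]
Let $\lambda$ be a maximizer in Lemma~\ref{lem:dual}, and reserve the first $l=\lceil\sqrt n\rceil$ positions for Lemma~\ref{lem:elim}.

For $\calL(\rho)$, fix $B$ and place $B$ segments of length $k=\lfloor(n-l)/B\rfloor$ after these positions. Take $\ell$ from Lemma~\ref{lem:split}, and use $(P_\lambda,s_\lambda)$ independently in each segment. For every $v^n\in\calL(\rho)$, \eqref{eq:super} gives $\E S\ge nF(\rho)-o(n)$. By Hoeffding's inequality,
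\begin{equation}
\label{eq:hoeff}
\Pr\{S<\E S-n\eps\}\le\exp\{-2\eps^2B/(\log\beta+2)^2\}.
\end{equation}
By Lemmas~\ref{lem:code} and~\ref{lem:elim}, every positive rate below $F(\rho)-\eps$ is attained by deterministic codes whose error is at most this bound plus $o(1)$. Now let $B$ grow slowly with $n$.

For $\calL_k(\rho)$, use as segments the complete $k$-blocks that follow position $l$. Take $\ell$ from Lemma~\ref{lem:split} applied at length $k$, so that $\ell(\bv)\le k\rLZ(\bv)+c_1k/\log k$. Then
\[
\E S\ge n\bigl[F(\rho)-\lambda c_1/\log k-2/k-o(1)\bigr].
\]
The bound \eqref{eq:hoeff} tends to zero, because $B\to\infty$. Apply the same two lemmas, and let $k\to\infty$.
\end{proof}

If the rate may depend on the noise, the radius need not be known. In a \emph{rate-adaptive} scheme, the encoder holds an infinite string of bits, and after $n$ channel uses the decoder outputs a finite string.

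\begin{theorem}[Universal achievability]
\label{thm:universal}
For every $\eps>0$ and all large $n$, there is a randomized rate-adaptive feedback scheme with the following property. For every $v^n\in\calV^n$ and every bit string, with probability at least $1-\eps$, the decoder outputs a prefix of that string of length at least
\[
n\bigl[F(\max\{\rLZ(v^n),\eps\})-\eps\bigr].
\]
\end{theorem}

\begin{proof}
Choose a small $\eta>0$, then a large $B$, and then a large $n$. Put $k=\lfloor n/B\rfloor$ and $\calI=[\eta,\eta+(\log\beta)/\eps]$, and take $\ell$ from Lemma~\ref{lem:split}.

\medskip\noindent
\textbf{Step 1: Estimating complexity from the score.}
In segment $b$, use the pair in \eqref{eq:super} for a value $\lambda_b\in\calI$ determined by the history. Write the resulting score as $kz_b$, and put $e_b=[\Gamma(\lambda_b)-z_b]/\lambda_b$. The variables $e_b$ are bounded in terms of $\eta$ and $\beta$. By \eqref{eq:super}, the conditional mean of $e_b$ is at most $\ell(\bv_b)/k+2/(k\eta)$. Lemma~\ref{lem:split} and Azuma's inequality show that, with probability at least $1-\eps/2$,
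\[
\bar e\dfn\frac1B\sum_be_b\le\rLZ(v^n)+\eta.
\]

\medskip\noindent
\textbf{Step 2: Choosing $\lambda_b$.}
The functions $g_b(\lambda)=\Gamma(\lambda)-\lambda e_b$ are concave and uniformly Lipschitz on $\calI$, and $g_b(\lambda_b)=z_b$. For every sequence of such functions, projected supergradient ascent chooses $\lambda_b$ from $g_1,\ldots,g_{b-1}$ so that $\sum_bg_b(\lambda_b)\ge\max_{\lambda\in\calI}\sum_bg_b(\lambda)-O(\sqrt B)$ \cite{Zinkevich}. We use this rule.

Let $\tilde\rho=\max\{\rLZ(v^n),\eps\}$, and let $\lambda^*$ be a maximizer for $\tilde\rho$ in Lemma~\ref{lem:dual}. Then $\lambda^*+\eta\in\calI$. On the event of Step~1,
\[
\frac1B\sum_bz_b\ge\Gamma(\lambda^*+\eta)-(\lambda^*+\eta)(\tilde\rho+\eta)-\eta\ge F(\tilde\rho)-\eps/2.
\]
The last inequality holds for small $\eta$, because $\lambda^*$ and $\tilde\rho$ are bounded uniformly in $v^n$ and $n$.

\medskip\noindent
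\textbf{Step 3: Rateless transmission.}
Divide the bits into packets of $N=\lceil n/\sqrt B\rceil$ bits. Send each packet as in Lemma~\ref{lem:code}, with fresh shared randomness, continuing the strategy from the current history. The decoder knows that history if the earlier packets were decoded correctly. At the end of each segment, it accepts a packet value if that value has gained a score of at least $N+\sqrt n$ since the packet began. The encoder can reproduce this decision, and then starts the next packet.

Suppose that the current packet were sent to the end of the block. The outputs would be independent of the randomness of any wrong value, and given the outputs, $2^{\mathrm{score}}$ for that value would be a nonnegative supermartingale. The maximal inequality shows that some wrong value reaches the threshold with probability at most $2^{-\sqrt n}$. There are at most $B$ packets, so an error occurs with probability less than $\eps/2$.

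If no error occurs, each packet, including an unfinished last one, accounts for a score of at most $N+\sqrt n+k\log\beta+1=N[1+O(B^{-1/2})]$. The number of delivered bits is therefore at least $k\sum_bz_b-O(n/\sqrt B)$. Together with Step~2, this proves the theorem.
\end{proof}

By the converse of Theorem~\ref{thm:F}, $F$ cannot be replaced here by a nonincreasing function that exceeds it at some $\rho>0$.

\subsection{Single-Letter Bounds}

Let $\overline G$ and $\overline C$ be defined as in \eqref{eq:GC}, but with the two terms maximized separately:
\[
\overline G(\lambda)\dfn\min_Q\Bigl[\max_PI(X;Y)+\lambda\max_xi_Q(x)\Bigr],\qquad
\overline C(\rho)\dfn\sup_{\lambda\ge0}[\overline G(\lambda)-\lambda\rho].
\]

\begin{theorem}
\label{thm:bounds}
For every $\rho>0$, we have $C(\rho)\le F(\rho)\le\overline C(\rho)$. All three are equal if, for each $Q$, $i_Q(x)$ does not depend on $x$.
\end{theorem}

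\begin{proof}
The first inequality is $\Ce\le\Cv$. For the second, it suffices to prove that $\Gamma\le\overline G$. Fix $Q$ and $\eps$, and let $V^m$ be a uniform entry of the list of Lemma~\ref{lem:cover} with $\tau=\max_xi_Q(x)+\eps$. Then $H(V^m)\le m(\tau+2\eps)+1$.

Run any code tree on the memoryless channel $W_Q$. By Azuma's inequality, the condition in \eqref{eq:cover} holds with probability at least $1-\eps$ for large $m$. Hence the output laws of this tree under $W_Q$ and under the noise $V^m$ are within total variation distance $2\eps$. For any random tree, the two values of $H(Y^m)$ thus differ by at most $2\eps m\log\beta+1$, and so do the two values of $H(Y^m|T)$. On the memoryless channel, $I(T;Y^m)\le m\max_PI(X;Y)$. Therefore
\[
J(V^m)\le m\max_PI(X;Y)+4\eps m\log\beta+2.
\]
Let $m\to\infty$ and then $\eps\to0$. The last assertion holds because $G=\overline G$ under its hypothesis.
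\end{proof}

\subsection{Application to Specific Channels}
\label{sec:examples}

The channels below are deterministic, so that $I(V;Y|X)=H(Y|X)$.

\medskip\noindent
\textbf{Recoverable noise.}
If $f(x,\cdot)$ is injective for every $x$, then $i_Q(x)=H(Q)$. Theorem~\ref{thm:bounds} gives
\[
F(\rho)=C(\rho)=\sup_{\lambda\ge0}\min_Q\Bigl\{\max_PI(X;Y)+\lambda[H(Q)-\rho]\Bigr\}.
\]
For the modulo-additive channel, this is the known value $(\log\alpha-\rho)^+$.

\medskip\noindent
\textbf{An unbounded gain from feedback.}
Let $\calX=\calV$, $\alpha\ge3$, $y=\mathbf 1\{x=v\}$ and $h=h_2(1/\alpha)$. This channel belongs to the general model of~\cite{Merhav}, though not to its invertible subclass. We claim that
\begin{equation}
\label{eq:coincidence}
C(\rho)=F(\rho)=(1-\rho/h)^+.
\end{equation}
Taking $Q$ to be a point mass or uniform gives $\overline G(\lambda)\le\min\{1,\lambda h\}$, which proves the upper bound.

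For the lower bound, take $\lambda=1/h>1$. The objective in \eqref{eq:GC} is $H(Y)+(\lambda-1)H(Y|X)$. Let $q=\max_vQ(v)\ge1/\alpha$. If $q\le1/2$, always sending the most likely noise symbol gives $\lambda h_2(q)\ge1$. If $q>1/2$, a mixture of that symbol and another one makes $H(Y)=1$. Thus $G(1/h)\ge1$, and \eqref{eq:coincidence} follows.

Without feedback, the law of the input does not depend on the noise. For any randomized code, some symbol $u$ then has expected relative frequency at most $1/\alpha$ in the input. The constant sequence $(u,\ldots,u)$ lies in $\calL(\rho)$ for large $n$, and in $\calL_k(\rho)$ for large $k$. Under this noise $H(Y^n)\le nh$, so the capacity without feedback is at most $h$. At $\rho=h/2$, the feedback capacity is $1/2$, whereas $h\to0$ as $\alpha\to\infty$.

\medskip\noindent
\textbf{The two feedback capacities can differ.}
Let $v=(v',v'')$ and $x=(j,u)$, where $v',v'',u\in\{0,1\}^N$ and $j\in\{1,2\}$. Define
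\[
y=\begin{cases}(1,\ u\oplus v'),&j=1,\\(2,\ u\oplus v'',\ v'),&j=2,\end{cases}
\]
and take $\rho=N$. If $H(V^k)\le kN$, then $H(V'^k)$ or $H(V''^k|V'^k)$ is at most $kN/2$. Using the corresponding value of $j$ throughout, with uniform $u$, shows that $F(N)\ge N/2$.

For $\lambda\le1$, choose $V'$ and $V''$ independent, with $H(V')=(1-\lambda)N$ and $H(V'')=N$. Conditioned on $j=1$, the objective in \eqref{eq:GC} is at most $N-(1-\lambda)H(V')$. Conditioned on $j=2$, it equals $\lambda H(V',V'')$. Both expressions equal $\lambda(2-\lambda)N$, and $j$ itself carries at most one bit. So $G(\lambda)\le1+\lambda(2-\lambda)N$ for $\lambda\le1$, while $G\le1+N$ always. Hence
\[
C(N)\le1+N/4<N/2\le F(N)\qquad\text{for }N\ge5.
\]
At rates strictly between $C(N)$ and $F(N)$, the error on the LZ ball can be made to vanish, but not exponentially. At those rates it cannot be made to vanish on the Kolmogorov ball of the same radius.

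\section{Discussion}
\label{sec:discussion}

\subsection{Why There Are Two Capacities}

The noise of Theorem~\ref{thm:converse} has to guess one label in each segment. For a general noise set, the segments may have length proportional to $n$, and all the guesses succeed with constant probability. To keep the LZ complexity low, we used short segments, and the guesses then succeed with a probability whose exponent is positive but arbitrarily small. Lemma~\ref{lem:split} explains why some such loss is unavoidable. LZ complexity must be paid separately in each long segment, so an encoder that randomizes independently across segments can average over the way in which the noise spends it.

\subsection{Open Problems}

We do not know whether $F(\rho)$ has a single-letter form for all channels, or whether it is computable. We have not proved a strong converse, and our codes are not computationally efficient. Finally, Lemma~\ref{lem:elim} relies on feedback, so it does not settle the question in~\cite{Merhav} about deterministic codes without feedback.

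\end{document}
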